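\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Scale degeneracy for product medians from the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{you2026} showed that the relative scale of two factor metrics cannot be
fitted together with a geometric median: the joint infimum of the median loss
is already reached at an endpoint of the scale interval. That proof passes
through concavity in the scale parameter. We obtain the theorem directly from
one application of the triangle inequality $E\|W\|\ge\|EW\|$ in the plane. The
argument has no preliminary lemma, covers samples and populations together, and
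holds on arbitrary metric spaces. It also gives the collapse to a marginal
median problem without a convergence theorem, and the many-factor version
without an extreme-point theorem. The inequality it produces is stronger than
concavity and yields a sharp bound on the scale of any approximate minimizer.
\end{abstract}

\section{Introduction}

Centers of data in a metric space are commonly defined by minimizing an
expected power of the distance \citep{frechet1948}. The first power gives the
geometric median, which is valued for its resistance to outliers both on
Riemannian manifolds \citep{fletcher2009} and in Banach spaces
\citep{minsker2015}. When an observation consists of two measurements of
different kinds, the sample space is a product. Its median cannot in general be
found one factor at a time \citep{park2026}, so the result depends on how the
two metrics are weighted.

Let $Z=(X,Y)$ take values in $\M=M\times N$. For a location $m=(p,q)$ and a
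scale $\alpha$, \citet{you2026} considers the distance and the loss
\begin{equation}\label{eq:def}
 d_\alpha(m,Z)=\bigl\{\alpha d_M(p,X)^2+(2-\alpha)d_N(q,Y)^2\bigr\}^{1/2},
 \qquad F_\alpha(m)=E[d_\alpha(m,Z)].
\end{equation}
The central result of that paper, its Theorem~8, says that minimizing
$F_\alpha(m)$ over $m$ and over $\alpha\in[a,b]$ does no better than allowing
only $\alpha=a$ and $\alpha=b$. Its Corollaries~9 and~10 treat the open
interval $(0,2)$ and products of several factors. All three are derived from
concavity of the distance in the weights, and we know of no other proof of them
in the literature. An earlier relative occurs in clustering, where a $k$-means
criterion that is linear in the feature weights puts all the weight on the
least dispersed feature \citep{huang2005,amorim2016}.

For a linear criterion the explanation is immediate, since an average is at
least its smallest term. Is the median loss, with its square root inside the
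expectation, open to an equally direct explanation?

It is. We regard $d_\alpha$ as the length of a vector in the plane and move the
expectation inside the length. For $\alpha=(1-t)a+tb$ this gives
\[
 F_\alpha=E\bigl\|(\sqrt{1-t}\,d_a,\sqrt t\,d_b)\bigr\|
 \ge\bigl\|(\sqrt{1-t}\,F_a,\sqrt t\,F_b)\bigr\|
 \ge\min\{F_a,F_b\},
\]
which is the entire argument.

The inequality used here is classical. After squaring, it is Minkowski's
inequality with exponent $1/2$ \citep[Section~6.13]{hardy1952}. The same device
is used in facility location to bound a planar Euclidean cost from below by two
coordinatewise costs, an idea that we recall as going back to
\citet{pritsker1970}. The degeneracy statements are due to \citet{you2026}. What
this note adds is the following.

\begin{enumerate}
\item \textbf{A direct proof of boundary degeneracy.}
The display above proves the full theorem. It needs no moment condition and
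allows the endpoints $0$ and $2$.

\item \textbf{Both corollaries by the same step.}
The open-interval and many-factor results are read off from elementary bounds
on the length of a vector. No limit is exchanged with an expectation or an
infimum, and no result about convex polytopes is used.

\item \textbf{A sharp rate of collapse.}
The same bound controls the scale of an approximate minimizer, with the best
possible constant.
\end{enumerate}

Section~\ref{sec:setup} fixes notation and recalls the triangle inequality.
Section~\ref{sec:main} states the degeneracy results and compares the two
methods. Section~\ref{sec:minimizers} turns from minimum values to minimizers,
and Section~\ref{sec:conclusion} closes the note. The appendix contains all
proofs.

\section{Setup and the triangle inequality}\label{sec:setup}

\subsection{Population and empirical losses}

Let $(M,d_M)$ and $(N,d_N)$ be metric spaces, for instance connected Riemannian
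manifolds with their geodesic distances. Let $X$ and $Y$ be Borel random
elements of $M$ and $N$ on a common probability space. We use \eqref{eq:def}
for every $\alpha\in[0,2]$. Expectations of nonnegative variables take values
in $[0,\infty]$, and $0\cdot\infty=0$. The marginal losses and their optimal
values are
\[
 f_M(p)=E[d_M(p,X)],\qquad f_N(q)=E[d_N(q,Y)],\qquad
 \mu_M=\inf_{M}f_M,\qquad \mu_N=\inf_{N}f_N.
\]

For data $z_1,\ldots,z_n\in\M$, the empirical loss is
$F_{n,\alpha}(m)=n^{-1}\sum_{i=1}^n d_\alpha(m,z_i)$. This is $F_\alpha(m)$ for
$Z=z_I$, where $I$ is uniform on $\{1,\ldots,n\}$. Every population statement
below therefore includes its empirical counterpart.

\subsection{Lengths and expectations}

Write $\|\cdot\|$ for the Euclidean norm. For a random vector $W$ in
$[0,\infty)^K$, the triangle inequality reads
\begin{equation}\label{eq:triangle}
 E\|W\|\ge\|EW\|.
\end{equation}
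If $EW$ is finite, this follows by taking expectations in
$\|W\|\ge\langle e,W\rangle$, where $e$ is a unit vector with
$\langle e,EW\rangle=\|EW\|$. If some coordinate has infinite mean, both sides
are infinite.

\section{Why the endpoints are optimal}\label{sec:main}

\subsection{The degeneracy results}

We begin with the main theorem. For manifolds and $[a,b]\subset(0,2)$, it is
Theorem~8 of \citet{you2026}.

\begin{theorem}[Boundary degeneracy]\label{thm:main}
If $0\le a\le b\le2$, then
\begin{equation}\label{eq:main}
 \inf_{m\in\M,\ \alpha\in[a,b]}F_\alpha(m)
 =\min\Bigl\{\inf_{m\in\M}F_a(m),\ \inf_{m\in\M}F_b(m)\Bigr\}.
\end{equation}
In particular, \eqref{eq:main} holds for the empirical loss of every sample.
\end{theorem}

Requiring both factors to have positive weight does not help. The optimal
value is still determined by one marginal problem.

\begin{corollary}[Collapse to one factor]\label{cor:open}
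If $f_M(p_0)$ and $f_N(q_0)$ are finite for some $(p_0,q_0)\in\M$, then
\[
 \inf_{m\in\M,\ \alpha\in(0,2)}F_\alpha(m)=\sqrt2\,\min\{\mu_M,\mu_N\}.
\]
\end{corollary}

Now let $X_1,\ldots,X_K$ be random elements of metric spaces $M_1,\ldots,M_K$.
Let $\Delta_K$ be the probability simplex, with vertices $e_1,\ldots,e_K$. For
$w\in\Delta_K$ and $m=(m_1,\ldots,m_K)$, put
\[
 F_w(m)=E\Bigl[\Bigl\{\sum_{j=1}^Kw_j\,d_{M_j}(m_j,X_j)^2\Bigr\}^{1/2}\Bigr].
\]

\begin{corollary}[Several factors]\label{cor:many}
For every $m$, the minimum of $F_w(m)$ over $w\in\Delta_K$ is attained at a
vertex. Moreover,
\[
 \inf_{m,\ w\in\Delta_K}F_w(m)
 =\min_{j}\inf_mF_{e_j}(m)
 =\min_{j}\inf_{p\in M_j}E[d_{M_j}(p,X_j)].
\]
\end{corollary}

Thus joint minimization is solved by keeping only the factor with the smallest
marginal median loss.

\subsection{Comparison with the concavity argument}

The proof in \citet{you2026} first establishes concavity of
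$\alpha\mapsto d_\alpha(m,z)$. This is done by differentiating twice, with the
remark that concavity of the square root also applies. The proof then transfers
concavity to the loss, invokes the minimum principle for concave functions, and
interchanges a minimum with an infimum. The argument is already short,
especially in its calculus-free form. For Theorem~\ref{thm:main} the saving is
accordingly modest: the lemma, its transfer to the loss and the minimum
principle give way to \eqref{eq:triangle} and the fact that an average is at
least its smallest term.

The saving is larger for the corollaries. For the open interval, the earlier
proof computes the endpoint limits by a convergence theorem, exhausts $(0,2)$ by
compact intervals, and passes to the limit through the infimum over locations.
For several factors, it uses the theorem that a concave function on a polytope
is minimized at an extreme point. None of these steps occurs here, and neither
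corollary needs Theorem~\ref{thm:main} as an input.

The new argument also proves more along the way. Inequality \eqref{eq:key} in
the appendix shows that the \emph{square} of $F_\alpha(m)$ is concave in
$\alpha$, a stronger property than concavity of $F_\alpha(m)$ itself.

\section{Where the minimizers lie}\label{sec:minimizers}

The preceding results concern optimal values. Their proofs also locate the
pairs $(m,\alpha)$ that reach or approach those values. Nothing in this section
is needed for Section~\ref{sec:main}.

\subsection{Approximate minimizers}

When one factor is strictly less dispersed than the other, a nearly optimal
loss forces a nearly extreme scale.

\begin{proposition}[Rate of collapse]\label{prop:rate}
Suppose $\mu_N<\mu_M<\infty$. If $m=(p,q)$ and $\alpha\in[0,2]$ satisfy
$F_\alpha(m)^2\le2\mu_N^2+\delta$ for some $\delta\ge0$, then
\begin{equation}\label{eq:rate}
 \alpha(\mu_M^2-\mu_N^2)+(2-\alpha)\{f_N(q)^2-\mu_N^2\}\le\delta.
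\end{equation}
\end{proposition}

Both terms on the left are nonnegative, so
$\alpha\le\delta/(\mu_M^2-\mu_N^2)$. It follows that $\alpha\to0$ and
$f_N(q)\to\mu_N$ along every minimizing sequence in Corollary~\ref{cor:open}.

The constant cannot be improved. Take $M=N=\R$ and $u>v\ge0$, and let $Z$ equal
$(u,v)$ or $(-u,-v)$ with probability $1/2$ each. Then $\mu_M=u$ and
$\mu_N=f_N(0)=v$. At $m=(0,0)$ we have $F_\alpha(m)^2=2v^2+\alpha(u^2-v^2)$, so
\eqref{eq:rate} is an equality for $\delta=\alpha(u^2-v^2)$.

\subsection{Exact minimizers}

An interior scale can tie with the endpoints, but only in one way. The next
statement is the equality case of \eqref{eq:triangle}. It can also be deduced
from the second-derivative formula in Lemma~7 of \citet{you2026}.

\begin{proposition}[Interior ties]\label{prop:tie}
Suppose the infimum in \eqref{eq:main} is finite and is attained at $m=(p,q)$
and some $\alpha\in(a,b)$. Then $d_M(p,X)=d_N(q,Y)$ almost surely.
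\end{proposition}

At such a location the loss does not depend on the scale. Hence an interior
scale is optimal only if every scale in $[a,b]$ is optimal.

\section{Conclusion}\label{sec:conclusion}

Scale degeneracy for product medians is a direct consequence of the triangle
inequality. Averaging a vector of distances before taking its length can only
lower the loss, and the square of the resulting lower bound is linear in the
weights. Since the bound is exact at the extreme weights, those weights are
optimal.

This note concerns only the degeneracy theorem and its corollaries. The
sensitivity path, robust calibration and balance equation that \citet{you2026}
proposes as remedies have their own asymptotic theory, which is not reproved
here. One question left open is how to give sharp finite-sample bounds for the
probability that the empirical problem selects a different endpoint from the
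population problem.

\appendix
\section{Proofs}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Fix $m$, and write $\alpha=(1-t)a+tb$ with $t\in[0,1]$. By \eqref{eq:def},
$d_\alpha^2=(1-t)d_a^2+td_b^2$, so
$W=(\sqrt{1-t}\,d_a(m,Z),\sqrt t\,d_b(m,Z))$ has length $d_\alpha(m,Z)$. Hence
\begin{equation}\label{eq:key}
 F_\alpha(m)=E\|W\|\ge\|EW\|
 =\bigl\{(1-t)F_a(m)^2+tF_b(m)^2\bigr\}^{1/2}
 \ge\min\Bigl\{\inf_\M F_a,\ \inf_\M F_b\Bigr\}.
\end{equation}
This gives ``$\ge$'' in \eqref{eq:main}, and ``$\le$'' holds because
$a,b\in[a,b]$. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:open}.}
The vector $W=(\sqrt\alpha\,d_M(p,X),\sqrt{2-\alpha}\,d_N(q,Y))$ has length
$d_\alpha(m,Z)$, which is at most the sum of its coordinates. Together with
\eqref{eq:triangle}, this gives
\begin{equation}\label{eq:sandwich}
 \bigl\{\alpha f_M(p)^2+(2-\alpha)f_N(q)^2\bigr\}^{1/2}
 \le F_\alpha(m)\le\sqrt\alpha\,f_M(p)+\sqrt{2-\alpha}\,f_N(q).
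\end{equation}
Let $J$ be the joint infimum. The left inequality gives
$J\ge\sqrt2\min\{\mu_M,\mu_N\}$. The right one gives
$J\le\sqrt\alpha\,f_M(p_0)+\sqrt2\,f_N(q)$ for all $\alpha\in(0,2)$ and
$q\in N$. Since $f_M(p_0)$ is finite, $J\le\sqrt2\,\mu_N$. By symmetry,
$J\le\sqrt2\,\mu_M$. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:many}.}
Apply \eqref{eq:triangle} to the vector with coordinates
$\sqrt{w_j}\,d_{M_j}(m_j,X_j)$:
\[
 F_w(m)\ge\Bigl\{\sum_{j=1}^Kw_jF_{e_j}(m)^2\Bigr\}^{1/2}\ge\min_jF_{e_j}(m).
\]
This is the first assertion. For the second, take the infimum over $m$ and note
that $F_{e_j}(m)=E[d_{M_j}(m_j,X_j)]$. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:rate}.}
By the left inequality in \eqref{eq:sandwich},
$\alpha\mu_M^2+(2-\alpha)f_N(q)^2\le2\mu_N^2+\delta$. Subtract
$2\mu_N^2=\alpha\mu_N^2+(2-\alpha)\mu_N^2$ from both sides. \qed

\medskip
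\noindent\textbf{Proof of Proposition~\ref{prop:tie}.}
Let $c<\infty$ be the common value in \eqref{eq:main}. At the given pair,
$0<t<1$ and every member of \eqref{eq:key} equals $c$. Since $F_a(m)\ge c$ and
$F_b(m)\ge c$, both equal $c$. Thus $EW=ce$ for the unit vector
$e=(\sqrt{1-t},\sqrt t)$. The nonnegative variable $\|W\|-\langle e,W\rangle$
has mean zero, so $W=\|W\|e$ almost surely. Comparing coordinates gives
$d_a(m,Z)=d_b(m,Z)$ almost surely. The claim follows from
\[
 d_b(m,Z)^2-d_a(m,Z)^2=(b-a)\bigl\{d_M(p,X)^2-d_N(q,Y)^2\bigr\}
\]
and $b>a$. \qed

\end{document}
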